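# Sharp Bounds for the Normalized Softmax Loss on Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The NormFace bound describes how small the softmax loss can be when features and class weights lie on a hypersphere. It assumes that all classes have the same size, and it can fail badly on long-tailed data. We remove this assumption. For $n$ classes, scale $s$ and imbalance ratio $\rho$, we find the best possible lower bound for all values of the three parameters, with no condition on the features. For many classes, large scale and strong imbalance, it is asymptotic to $Cne^{-s}\rho^{-\gamma}$, where $\gamma=1/(4\cos^2(\pi/7))\approx0.308$ and $C\approx2.983$. If each feature must equal its class weight, as in the original bound, the sharp exponent is $1/4$. So this restriction, which is harmless on balanced data, can cost an unbounded factor. Under the restriction we also determine the exact minimum and the minimizer for every list of class sizes, provided $s\ge\max\{2,\log(n\rho)\}$.

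## 1 Introduction

Face verification models are usually trained with a softmax loss on scaled cosine similarities, without a bias term. Wang et al. [1, Proposition 2] explained why the scale is needed. If features and weights have norm $\ell$, and $s=\ell^2$, then the loss over $n$ classes satisfies

$$\mathcal L\ \ge\ \log\Big(1+(n-1)e^{-\frac{n}{n-1}s}\Big).\tag{1}$$

Their proof makes two assumptions: every feature equals the weight of its class, and all classes have equal size. The first is now known to be unnecessary [2, 3]. The second is essential, and face datasets are far from satisfying it.

Table 1 gives an example. There are $100{,}000$ classes, of which $4{,}000$ are $1{,}000$ times larger than the rest, and $s=30$. Two explicit configurations, described in Section 3.3, have a loss well below (1).

**Table 1: Loss on an imbalanced dataset, in units of $ne^{-s}$**

| Configuration | Loss |
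|---|---|
| Right-hand side of (1) | 1.00 |
| Features equal to weights | 0.48 |
| Features different from weights | 0.34 |

This example raises four questions.

1. What is the best lower bound when the class sizes differ?
2. How fast does it decrease as the imbalance grows?
3. May we still assume that features equal their weights?
4. Under that assumption, what replaces the regular simplex and the class number $n$?

Section 3.2 answers the first question exactly. Section 3.3 evaluates the answer in closed form, which settles the second question and gives a negative answer to the third. Section 4 treats the fourth. All the lower bounds hold in every feature dimension $d$. Section 5 shows that they stay asymptotically sharp when $d\gg s^2$, even if $d$ is far smaller than $n$.

## 2 Related Works

**Balanced Classes.** Lu and Steinerberger [2] and Yaras et al. [3] showed that (1) holds for arbitrary unit features, and that the regular simplex is the minimizer when $d$ is large enough. Li et al. [4] allow biases as well. Jiang et al. [5] and Alcala et al. [6] study $n>d+1$. All of these results assume equal class sizes.

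**Imbalance without Normalization.** Fang et al. [7] discovered that minority classes can merge. Thrampoulidis et al. [8] described the max-margin geometry for two class sizes. Hong and Ling [9] analyzed the cross-entropy loss with weight decay, proving block structure and a collapse threshold for two class sizes. In these models the norms may vary from class to class, so the optimization problem is different from ours.

**Imbalance on the Hypersphere.** Zhou et al. [10] recover the simplex on imbalanced data by forcing the weights to sum to zero. Li et al. [11] recover it by giving each class equal weight in the loss. Nguyen et al. [12] and Vock et al. [13] study imbalanced contrastive losses. We keep the loss of [1] unchanged. We know of no earlier sharp bound for it with unequal class sizes.

**Ideas Used from Earlier Work.** The Jensen steps in Proposition 1 follow [1, 2], and the reduction to blocks of equal-sized classes is in the spirit of [8, 9]. Section 4 uses the classical infinite divisibility of the Cauchy matrix [14]. Section 5 uses the random projection idea of Johnson and Lindenstrauss [15].

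## 3 Loss Bound for Unequal Class Sizes

### 3.1 Definitions

Let $n\ge3$ and $s>0$. The class frequencies are $p_1\ge\dots\ge p_n>0$, with $\sum_ip_i=1$, and the *imbalance ratio* is $\rho=p_1/p_n$. The weights $w_j$ and the features $f$ are unit vectors in $\mathbb R^d$. The loss is

$$\mathcal L=\sum_{i=1}^np_i\operatorname*{mean}_{f\text{ in class }i}\ \log\Big(1+\sum_{j\ne i}e^{-s\langle f,\,w_i-w_j\rangle}\Big).\tag{2}$$

In the **free model** the features are arbitrary. In the **tied model** every feature of class $i$ equals $w_i$, which is the setting of [1].

### 3.2 The Best Possible Bound

Fix $1\le k\le n-1$. Let $p^{(k)}$ be the distribution in which the first $k$ classes are $\rho$ times as frequent as the others. The two groups have sizes $n_1=k$ and $n_2=n-k$, and total frequencies

$$P_1=\frac{\rho n_1}{\rho n_1+n_2},\qquad P_2=1-P_1.$$

For a group $g\in\{1,2\}$, write $h=3-g$ for the other group. Given angles $\theta_1,\theta_2,\phi_1,\phi_2\in[-\pi/2,\pi/2]$, define

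$$A_g=(n_g-1)\,e^{-s\frac{n_g}{n_g-1}\cos\theta_g\cos\phi_g},\qquad B_g=n_h\,e^{-s[\cos(\theta_g-\phi_g)+\sin\theta_g\sin\phi_h]},$$

$$J=P_1\log(1+A_1+B_1)+P_2\log(1+A_2+B_2),\tag{3}$$

with $A_g=0$ if $n_g=1$. Let $J_k$ be the minimum of $J$ over the angles. In the tied model the minimum is restricted to $\theta_g=\phi_g$.

**Proposition 1.** (Loss Bound for Unequal Class Sizes) *Let $\rho>1$. In either model and in every dimension,*

$$\mathcal L\ \ge\ \sum_{k=1}^{n-1}c_kJ_k\ \ge\ M(n,s,\rho):=\min_kJ_k,\qquad c_k=\frac{(p_k-p_{k+1})(\rho k+n-k)}{\rho-1}.$$

*If $p=p^{(k)}$ and $d\ge n$, the minimum loss is exactly $J_k$. Hence $M$ is the largest valid lower bound that depends only on $n$, $s$ and $\rho$.*

The proof is in Appendix A.1. The statement about $p^{(k)}$ also holds for $\rho=1$, where $J_k$ is the right-hand side of (1) by [2].

The optimal configuration for $p^{(k)}$ consists of two regular simplices in orthogonal subspaces, tilted toward opposite poles. In group $g$, the features are tilted by $\theta_g$ and the weights by $\phi_g$. Tilting separates the two groups, at the price of crowding each group internally.

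### 3.3 Closed Form of the Bound

We now resolve this trade-off. Define

$$\gamma=\begin{cases}\dfrac1{4\cos^2(\pi/7)}=0.30797\ldots&\text{in the free model},\\[2mm]\dfrac14&\text{in the tied model},\end{cases}\qquad C_\gamma=\gamma^{-2\gamma}(1-2\gamma)^{-(1-2\gamma)}.$$

Then $C_\gamma\approx2.983$ in the free model and $C_\gamma=2\sqrt2$ in the tied model. Put $\xi=ne^{-s}$, $\lambda=1+\log\rho$, and

$$F=\min\Big\{\xi\rho^{-\gamma},\ \log\big(1+\lambda\sqrt{\xi/\rho}\,\big)\Big\}.$$

**Proposition 2.** (Sharp Dependence on the Imbalance Ratio) *Assume $n\ge2\rho(s+2)$. In either model, with the corresponding $\gamma$:*

*(a) $M\ge2^{-13}F$.*

*(b) If $s\ge\lambda^2$, then $M\le16F$.*

*(c) If $\rho\to\infty$, $n\rho e^{-s}\to0$, $s/\log^2\rho\to\infty$ and $s\rho/n\to0$, then*

$$M=(C_\gamma+o(1))\,ne^{-s}\rho^{-\gamma}.$$

The proof is in Appendix A.2. We have not optimized the constants in (a) and (b). The conditions in (c) hold, for instance, when $\rho=\sqrt n$ and $s=\log^3n$.

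The two terms of $F$ come from two strategies. For the first, every class is fitted. For the second, the small classes are given up and pushed away from the large ones.

Part (c) answers the third question. Take the distribution $p^{(k)}$ that attains $M$ in the free model. Every tied configuration for it has a loss larger than the free optimum by a factor of order at least $\rho^{\gamma-1/4}$, where $\gamma-1/4\approx0.058$.

The last two rows of Table 1 are values of (3) with $k=4000$. The vector $\sqrt s\,(\sin\theta_1,\sin\phi_1,\sin\theta_2,\sin\phi_2)$ is $\sqrt{1.5}\,(1,1,1,1)$ in the tied row and $(1.3,0.7,0,1.6)$ in the free row. The asymptotic formula in (c) gives $0.50$ and $0.36$ for the two models.

## 4 Exact Solution of the Tied Model

### 4.1 The Minimizer

In the setting of [1], we can find the minimum for each individual distribution $p$. For positive vectors $\alpha,y\in\mathbb R^n$, put $\Delta_{ii}=0$ and

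$$\Delta_{ij}=\log\frac{\alpha_i+\alpha_j}{2y_iy_j}\qquad(i\ne j).\tag{4}$$

Consider the following system, for $i=1,\dots,n$:

$$\alpha_i\sum_je^{-\Delta_{ij}}=p_i,\qquad\sum_jy_j\Delta_{ij}=s\sum_jy_j,\qquad\alpha_i>y_i^2.\tag{5}$$

**Proposition 3.** (Exact Tied Bound) *If $s\ge\max\{2,\log(n\rho)\}$, then (5) has exactly one positive solution. Every tied configuration, in every dimension, satisfies*

$$\mathcal L\ \ge\ \sum_ip_i\log\frac{p_i}{\alpha_i}.$$

*Equality holds if and only if $\langle w_i,w_j\rangle=1-\Delta_{ij}/s$ for all $i,j$. These inner products are realized by the vertices of a nondegenerate simplex in $\mathbb R^{n-1}$.*

The proof is in Appendix A.3. For equal class sizes, (5) gives $\Delta_{ij}=sn/(n-1)$, and we recover (1).

The condition on $s$ is mild. For the $10{,}575$ classes and the scale $s=20$ discussed in [1], it allows every $\rho\le45{,}000$. In this range no two classes merge at the optimum.

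### 4.2 Effective Class Number

When the loss is small and the classes are many, the exact bound takes a simpler form. Define

$$N(p)=\max_u\ \exp\Big(\sum_{i,j}u_iu_j\log\frac{p_i+p_j}{2u_iu_j}\Big),\tag{6}$$

where $u$ ranges over probability vectors and $0\log0=0$. By Jensen's inequality $N(p)\le n$, with equality for uniform $p$.

**Proposition 4.** *Let $s\ge\log(n\rho)$ and $\eta=n\rho e^{-s}+(s+1)\sum_ip_i^2$. Every tied configuration has $\mathcal L\ge(1-\eta)N(p)e^{-s}$. Some tied configuration in $\mathbb R^n$ has $\mathcal L\le N(p)e^{-s}$.*

The proof is in Appendix A.4. When $\eta$ is small, the dataset therefore has about the same minimum tied loss as a balanced dataset with $N(p)$ classes.

## 5 Feature Dimension

The optimal configurations above use about $n$ dimensions, whereas face models have $d\ll n$. A random projection shows that $d$ only needs to be large compared with $s^2$.

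**Proposition 5.** *Suppose a configuration in any dimension has loss $\mathcal L$. For every $d\ge1$ there is a configuration in $\mathbb R^d$ with loss at most $K\mathcal L$, where*

$$K=1+161\,\frac{s}{\sqrt d}\,e^{32s^2/d}.$$

*If the first configuration is tied, so is the second.*

The proof is in Appendix A.5. Thus the bounds $M$ and $\sum_ip_i\log(p_i/\alpha_i)$ are attained up to a factor $1+o(1)$ whenever $d/s^2\to\infty$, regardless of $n$.

## 6 Conclusion and Future Work

We have removed the balance assumption from the NormFace bound. Proposition 1 gives the best bound in terms of the imbalance ratio. Proposition 2 gives its sharp exponent and leading constant, and shows that tying features to weights can lose a power of $\rho$. Propositions 3 and 4 solve the tied model for arbitrary class sizes once $s\ge\max\{2,\log(n\rho)\}$.

Some cases remain open. For an individual distribution with three or more class sizes, we have a lower bound but no exact formula in the free model. The same is true in the tied model below the threshold of Proposition 3. Our lower bounds also do not capture the extra loss caused by a dimension $d\ll s^2$.

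## A Appendix

### A.1 Proof of Proposition 1

Replacing every feature of a class by the one with the smallest loss does not increase (2). So we may assume that class $i$ has a single feature $f_i$.

**Reduction to two class sizes.** Let $t_k=(p_k-p_{k+1})/(\rho-1)\ge0$. Then $\sum_kt_k=p_n$, and

$$\sum_kt_k\big(1+(\rho-1)\mathbf 1_{i\le k}\big)=p_i.$$

This says that $p=\sum_kc_kp^{(k)}$. Summing over $i$ gives $\sum_kc_k=1$. For a fixed configuration the loss is linear in $p$, so it suffices to prove the statement about $p^{(k)}$.

**Lower bound.** Let $\bar f_g$ and $\bar w_g$ be the averages of $f_i$ and $w_i$ over group $g$, and put

$$b_g=\operatorname*{mean}_{i\in g}\langle f_i-\bar f_g,\,w_i-\bar w_g\rangle.$$

The Cauchy–Schwarz inequality gives $b_g\le\sqrt{(1-\|\bar f_g\|^2)(1-\|\bar w_g\|^2)}$.

The average of $\langle f_i,w_i-w_j\rangle$ over distinct $i,j\in g$ is $\frac{n_g}{n_g-1}b_g$. Its average over $i\in g$ and $j\in h$ is $b_g+\langle\bar f_g,\bar w_g-\bar w_h\rangle$. Apply Jensen's inequality first to the exponentials in each of the two partial sums, and then to the convex function $(a,b)\mapsto\log(1+(n_g-1)e^{-a}+n_he^{-b})$. The mean loss of group $g$ is then at least

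$$\log\Big(1+(n_g-1)e^{-s\frac{n_g}{n_g-1}b_g}+n_he^{-s[b_g+\langle\bar f_g,\bar w_g-\bar w_h\rangle]}\Big),\tag{7}$$

where the middle term is absent if $n_g=1$.

Choose a unit vector $v$ such that $\bar w_1-\bar w_2$ is a multiple of $v$. Put $v_1=v$ and $v_2=-v$, and define angles in $[-\pi/2,\pi/2]$ by

$$\sin\theta_g=\langle\bar f_g,v_g\rangle,\qquad\sin\phi_g=\langle\bar w_g,v_g\rangle.$$

Then

$$b_g\le\cos\theta_g\cos\phi_g,\qquad\langle\bar f_g,\bar w_g-\bar w_h\rangle=\sin\theta_g(\sin\phi_g+\sin\phi_h).$$

Since (7) decreases in $b_g$, it is at least $\log(1+A_g+B_g)$. Hence $\mathcal L\ge J\ge J_k$. In the tied model $\bar f_g=\bar w_g$, so $\theta_g=\phi_g$ as required.

**Attainment.** For each group, take unit vectors $\sigma_i$, $i\in g$, forming a centered regular simplex. If $n_g=1$, take a single unit vector. Place the two families in orthogonal subspaces of $v^\perp$, which requires at most $n$ dimensions in total. Set

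$$f_i=\sin\theta_g\,v_g+\cos\theta_g\,\sigma_i,\qquad w_i=\sin\phi_g\,v_g+\cos\phi_g\,\sigma_i.$$

Substituting in (2) gives exactly (3). The configuration is tied when $\theta_g=\phi_g$. ∎

### A.2 Proof of Proposition 2

We use three elementary facts for $t\ge0$:

- $\log(1+t)\ge\frac12\min\{1,t\}$;
- $\log(1+ct)\ge c\log(1+t)$ for $0\le c\le1$;
- $\log(1+ct)\le c\log(1+t)$ for $c\ge1$.

Write $V=\xi\rho^{-\gamma}$ and $Y=\xi\lambda^2/\rho$, so that $F=\min\{V,\log(1+\sqrt Y)\}$. We have

$$F\le2\log(1+V).\tag{8}$$

For $V\le1$ this follows from $F\le V$. For $V>1$ it follows from $Y\le V\lambda^2\rho^{-2/3}\le4V^2$, which uses $\gamma<1/3$.

**Change of variables.** Put $\varepsilon_g=n_g/n$, $x_g=\sqrt s\sin\theta_g$ and $z_g=\sqrt s\sin\phi_g$. Define

$$E_g=\tfrac12(x_g^2+z_g^2)\quad(g=1,2),\qquad E_3=\tfrac12(x_1-z_1)^2-x_1z_2.$$

Then $s\cos\theta_g\cos\phi_g=s-E_g-r_g$, where

$$r_g=\tfrac12\Big(\sqrt{s-x_g^2}-\sqrt{s-z_g^2}\Big)^2\ge0.$$

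If $x_g^2,z_g^2\le s/2$, then $r_g\le(x_g^2-z_g^2)^2/(4s)$. For $n_g\ge2$, let $\omega_g=(1-1/n_g)e^{-s/(n_g-1)}$. From the definitions,

$$\omega_g\,\xi\varepsilon_ge^{E_g}\le A_g\le\xi\varepsilon_ge^{E_g+r_g},\qquad B_g=\xi\varepsilon_he^{\frac12(x_g-z_g)^2-x_gz_h+r_g}.\tag{9}$$

The upper bound on $A_g$ also holds for $n_g=1$. If $n_g\ge s+2$, then $\omega_g\ge1/(2e)$.

**The key inequality.** We claim that in both models

$$\gamma(E_1+E_2)+(1-2\gamma)E_3\ge0.\tag{10}$$

In the tied model, the left side equals $(x_1-z_2)^2/4$.

In the free model, $c=2\cos(\pi/7)$ satisfies $c^3-c^2-2c+1=0$. For $\gamma=c^{-2}$ this reads $\sqrt\gamma\,(1-\gamma)=1-2\gamma$. Completing squares, twice the left side of (10) equals

$$\gamma x_2^2+(1-\gamma)\Big(z_1-\frac{1-2\gamma}{1-\gamma}x_1\Big)^2+\gamma\Big(z_2-\frac{1-2\gamma}{\gamma}x_1\Big)^2+\frac{\gamma(1-\gamma)^2-(1-2\gamma)^2}{\gamma(1-\gamma)}x_1^2.$$

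The last coefficient is zero, which proves (10).

In each model, equality holds along a ray of points with nonnegative coordinates, which we call the *extremal ray*. Along it, $E_3$ takes every value in $(-\infty,0]$.

Since $P_2\varepsilon_1/(P_1\varepsilon_2)=1/\rho$, combining (9) and (10) gives, for $n_1,n_2\ge2$,

$$(P_1A_1)^\gamma(P_2A_2)^\gamma(P_1B_1)^{1-2\gamma}\ \ge\ (\omega_1\omega_2)^\gamma P_1\varepsilon_2\,V.\tag{11}$$

**Part (a).** Fix any $k$ and any admissible angles. Suppose first that some group has both $P_g\ge1/2$ and $\varepsilon_g\ge1/2$. Then $A_g\ge\xi/(4e)$, so by (8)

$$J\ge\frac{\log(1+\xi)}{8e}\ge\frac F{16e}.\tag{12}$$

Otherwise, since $P_1\ge\varepsilon_1$, we have $\varepsilon_2>1/2$ and $P_1>1/2$. Then $\rho n_1>n_2>n/2$, and therefore

$$n_1,n_2\ge\frac n{2\rho}\ge s+2,\qquad P_2\ge\frac1{2\rho},\qquad P_2\ge\frac1{4\rho\varepsilon_1}.\tag{13}$$

Four cases cover all possibilities.

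*Case 1: $x_1z_2\le\lambda/4$.* Then $B_1\ge\frac12\xi e^{-\lambda/4}\ge V/3$. By (8), $J\ge F/12$.

*Case 2: $A_2\le1$.* By (11), one of $P_1A_1$, $P_2A_2$, $P_1B_1$ is at least $V/(8e)$. If it is $P_2A_2$, then $J\ge P_2A_2/2\ge F/(16e)$. Otherwise $J\ge\frac12\log(1+V/(8e))\ge F/(32e)$.

*Case 3: $A_2>1$ and $\xi\le1/\rho$.* Then $J\ge P_2/2\ge1/(4\rho)\ge F/4$.

*Case 4: $A_2>1$, $\xi>1/\rho$ and $x_1z_2>\lambda/4$.* Put $m=\log(1+A_2)\ge1/2$. From $A_2\ge\xi e^{z_2^2/2}/(4e)$ we get

$$z_2^2/2\le m+\lambda+\log4\le4\max\{m,\lambda\}.$$

Hence $x_1^2\ge\lambda^2/(128\max\{m,\lambda\})$. If $m\ge\lambda$, then $me^{x_1^2/2}\ge mx_1^2/2\ge2^{-8}\lambda^2$. If $m<\lambda$, then $me^{x_1^2/2}\ge x_1^4/16\ge2^{-18}\lambda^2$. In both situations, (9) and (13) give

$$A_1\cdot P_2m\ \ge\ \frac{\xi\varepsilon_1}{2e}\cdot\frac{2^{-18}\lambda^2}{4\rho\varepsilon_1}\ \ge\ 2^{-24}Y.$$

So $A_1$ or $P_2m$ is at least $2^{-12}\sqrt Y$. Since $J\ge\frac12\log(1+A_1)+P_2m$, we obtain $J\ge2^{-13}F$.

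**Part (b).** For any $\varepsilon\in[1/\rho,1]$ we have $\varepsilon n\ge4$. The choice $k=\lceil\varepsilon n/2\rceil$ is then admissible and gives $\varepsilon/2\le\varepsilon_1\le\varepsilon$. Also $P_2\le1/(\rho\varepsilon_1)$ for every $k$. We give one construction for each term of $F$.

*Fitting every class.* If all $x_g,z_g\ge0$, then (9) and $\log(1+t)\le t$ give

$$J\le\xi e^{\max\{r_1,r_2\}}\Big(\varepsilon_1e^{E_1}+\frac{e^{E_2}}{\rho\varepsilon_1}+e^{E_3}\Big).\tag{14}$$

Take the point of the extremal ray with $E_3=-\gamma\log\rho$. There $E_1+E_2=(1-2\gamma)\log\rho$, so every squared coordinate is at most $\log\rho\le s/2$. Thus the point is admissible, and $r_g\le\log^2\rho/(4s)\le1/4$.

Put $\varepsilon=\rho^{-\gamma}e^{-E_1}$. Then $e^{E_2}/(\rho\varepsilon)=\rho^{-\gamma}$, and $\varepsilon\in[1/\rho,1]$. Now (14) yields $M\le4e^{1/4}V\le16V$.

*Giving up the small classes.* This construction is tied, so it serves both models. Put

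$$\varepsilon=\frac{\lambda^2}\rho\max\{1,Y^{-1/2}\}\ge\frac1\rho.$$

Then $\xi\varepsilon=\max\{Y,\sqrt Y\}$, so $\log(1+\xi\varepsilon)\le2\log(1+\sqrt Y)$. If $\varepsilon\ge1$, set all angles to zero. This gives $J\le\log(1+\xi)\le2\log(1+\sqrt Y)$.

If $\varepsilon<1$, take $x_1=z_1=1$ and $x_2=z_2=\log\rho$, which is admissible because $s\ge\lambda^2$. By (9) and $\xi\le\rho Y$,

$$A_1+B_1\le e\xi\varepsilon+\xi/\rho\le4\xi\varepsilon,$$

$$\log(1+A_2+B_2)\le\log(1+\xi)+\log^2\rho\le\log(1+Y)+\lambda^2.$$

Moreover $P_2\le2\min\{1,\sqrt Y\}/\lambda^2$. Therefore

$$J\le4\log(1+\xi\varepsilon)+2\log(1+Y)+2\min\{1,\sqrt Y\}\le16\log(1+\sqrt Y).$$

**Part (c).** For the upper bound, take the point of the extremal ray with $e^{E_3}=(1-2\gamma)C_\gamma\rho^{-\gamma}$, and put $\varepsilon=\gamma C_\gamma\rho^{-\gamma}e^{-E_1}$. Equality in (10) and the definition of $C_\gamma$ give $e^{E_2}/(\rho\varepsilon)=\gamma C_\gamma\rho^{-\gamma}$.

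In particular, $\varepsilon\to0$ and eventually $\varepsilon\ge1/\rho$, so $\varepsilon n\to\infty$. With $k=\lceil\varepsilon n\rceil$ we have $\varepsilon_1/\varepsilon\to1$. The squared coordinates are $O(\log\rho)$, so the point is admissible and $r_g=O(\log^2\rho/s)\to0$. Thus (14) gives $M\le(C_\gamma+o(1))V$.

For the lower bound, consider the $k$ and the angles attaining $M$, so that $J=O(V)$. The first inequality in (12) is eventually impossible, because $\xi\to0$ and $V=o(\xi)$. Hence $P_1,\varepsilon_2>1/2$ and (13) holds. It follows that $\omega_g\to1$ and

$$\log(1+A_g+B_g)\le2\rho J=O(\rho\xi)\to0.$$

Consequently

$$J\ge(1-o(1))(P_1A_1+P_2A_2+P_1B_1).$$

By (9), the right side is at least $(1-o(1))\,\xi(P_1\varepsilon_1+P_2\varepsilon_2)$. This forces $\varepsilon_1\to0$ and $P_2\to0$, so $P_1\varepsilon_2\to1$. The weighted AM–GM inequality $a+b+c\ge C_\gamma a^\gamma b^\gamma c^{1-2\gamma}$, together with (11), now gives $J\ge(C_\gamma-o(1))V$. ∎

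### A.3 Proof of Proposition 3

For positive $a_i$ and real $\zeta_i$ with $\sum_i\zeta_i=0$, the identity $\log a=\int_0^\infty(e^{-t}-e^{-at})\,dt/t$ gives

$$-\sum_{i,j}\zeta_i\zeta_j\log(a_i+a_j)=\int_0^\infty\Big(\sum_i\zeta_ie^{-ta_i}\Big)^2\frac{dt}t\ge0.\tag{15}$$

Use the variables $t_i=\log\alpha_i$ and $\delta_i=\log(\alpha_i/y_i^2)$, and put $\kappa_{ij}=\log\cosh\frac{t_i-t_j}2$. Then (4) becomes

$$\Delta_{ij}=\tfrac12(\delta_i+\delta_j)+\kappa_{ij}\qquad(i\ne j).$$

Let $u_i=y_i/\sum_jy_j$, which is proportional to $e^{(t_i-\delta_i)/2}$. Define

$$\mu_i=\sum_ju_j\Delta_{ij}=\tfrac12\delta_i(1-2u_i)+\tfrac12\sum_ju_j\delta_j+\sum_ju_j\kappa_{ij}.\tag{16}$$

**Existence.** Let $R=\max\{2,\log(n\rho)\}\le s$ and $D=4s(1+e^{R/2})$. Consider the box

$$\log(p_i/n)\le t_i\le\log p_i,\qquad0\le\delta_i\le D.$$

On this box, $|t_i-t_j|\le R$, $0\le\kappa_{ij}\le R/2$ and $\Delta_{ij}\ge0$. Hence the continuous map

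$$t_i\mapsto\log p_i-\log\sum_je^{-\Delta_{ij}},\qquad\delta_i\mapsto\min\{D,\max\{0,\delta_i+s-\mu_i\}\}$$

sends the box into itself. By Brouwer's theorem it has a fixed point. At that point the first equation of (5) holds. Moreover, $\delta_i>0$ implies $\mu_i\le s$, and $\delta_i<D$ implies $\mu_i\ge s$. It remains to exclude $\delta_i=0$ and $\delta_i=D$.

Suppose $\delta_i=0$, so that $\mu_i\ge s$. We claim that $\delta_j\le R(1+2u_i)$ for every $j$. We may assume $\delta_j>R$. Then $\mu_j\le s\le\mu_i$, and (16) gives

$$\delta_j(1-2u_j)\le R.$$

Put $r=u_j/u_i$. Since $\delta_j=t_j-t_i-2\log r\le R-2\log r$, we have $r<1$, and

$$r\delta_j\le rR+2r\log(1/r)\le rR+2(1-r)\le R.$$

Thus $\delta_j\le R+2u_ir\delta_j\le R(1+2u_i)$, as claimed. It follows that

$$\mu_i=\sum_{j\ne i}u_j\Big(\frac{\delta_j}2+\kappa_{ij}\Big)\le(1-u_i)R(1+u_i)<s,$$

which is a contradiction.

Suppose $\delta_i=D$, so that $\mu_i\le s$. For $j\ne i$ we have $u_j/u_i\ge e^{-R/2}$. Hence $1-u_i\ge1/(1+e^{R/2})$, and $\mu_i\ge(1-u_i)D/2\ge2s$. This is again a contradiction.

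So all $\delta_i>0$ and all $\mu_i=s$, which is (5).

**Realization.** Take any positive solution of (5), and put $G_{ij}=1-\Delta_{ij}/s$. The matrix $G$ is symmetric, has unit diagonal, and satisfies $Gu=0$. For $\zeta\ne0$ with $\sum_i\zeta_i=0$, (15) gives

$$s\,\zeta^TG\zeta=\sum_i\delta_i\zeta_i^2-\sum_{i,j}\zeta_i\zeta_j\log(\alpha_i+\alpha_j)>0.$$

Every vector is a multiple of $u$ plus a vector with zero sum. Therefore $G$ is positive semidefinite of rank $n-1$. It is the Gram matrix of $n$ affinely independent unit vectors in $\mathbb R^{n-1}$. By (5), their loss is $\mathcal L^*=\sum_ip_i\log(p_i/\alpha_i)$.

**Optimality.** For arbitrary unit weights, put $\Delta'_{ij}=s(1-\langle w_i,w_j\rangle)$. The function $\sum_ip_i\log(1+\sum_{j\ne i}e^{-\Delta'_{ij}})$ is strictly convex in the off-diagonal entries. At $\Delta$, its partial derivatives are $-\alpha_ie^{-\Delta_{ij}}$. By (4),

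$$\tfrac12(\alpha_i+\alpha_j)e^{-\Delta_{ij}}=y_iy_j\qquad(i\ne j).$$

Since $\Delta'-\Delta$ is symmetric with zero diagonal, the tangent inequality reads

$$\mathcal L\ge\mathcal L^*-\sum_{i,j}y_iy_j(\Delta'_{ij}-\Delta_{ij})=\mathcal L^*+s\Big\|\sum_iy_iw_i\Big\|^2\ge\mathcal L^*.$$

The middle equality uses the second equation of (5). The first inequality is strict unless $\Delta'=\Delta$.

Thus $\Delta$ is unique. It determines $\alpha$ through (5), and all products $y_iy_j$ with $i\ne j$ through (4). Since $n\ge3$, it also determines $y$. ∎

### A.4 Proof of Proposition 4

Write $N=N(p)$ and let $u$ attain the maximum in (6). The exponent in (6) is twice the entropy of $u$ plus a quadratic form. Entropy has infinite inward slope at the boundary, so all $u_i>0$. The Lagrange condition is

$$u_i\propto\prod_j(p_i+p_j)^{u_j}.\tag{17}$$

Hence $u_i$ increases with $p_i$, while $u_i/p_i$ decreases with $p_i$. As $i$ grows, $p_i-u_i$ changes sign at most once, from positive to negative, and $p_i+u_i$ is nonincreasing. Since $\sum_i(p_i-u_i)=0$, we get $\sum_i(p_i-u_i)(p_i+u_i)\ge0$, that is, $\|u\|^2\le\|p\|^2$.

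For all $i,j$ define

$$H_{ij}=\log\frac{2Nu_iu_j}{p_i+p_j}.$$

By (17), the vector $Hu$ is constant. By (6), $u^THu=0$. Thus $Hu=0$, and (15) shows that $H$ is positive semidefinite.

Write $H_{ij}=\frac12(H_{ii}+H_{jj})-\kappa_{ij}$, where now $\kappa_{ij}=\log\cosh(\frac12\log(p_i/p_j))\le\frac12\log\rho$. From $Hu=0$ and $H_{jj}\ge0$ we obtain $H_{ii}\le2\sum_ju_j\kappa_{ij}\le\log\rho$. Hence all entries of $H$ are at most $\log\rho$.

**Upper bound.** Raising the diagonal entries of $H/s$ to $1$ produces a Gram matrix of unit vectors in $\mathbb R^n$. Their loss is at most

$$\sum_{i,j}p_ie^{H_{ij}-s}=e^{-s}\sum_{i,j}\frac{p_i+p_j}2e^{H_{ij}}=Ne^{-s}.$$

**Lower bound.** For $i\ne j$ put $q_{ij}=e^{H_{ij}-s}$. Then $q_i:=\sum_{j\ne i}q_{ij}<\tau:=n\rho e^{-s}\le1$. Take any tied configuration, with $\Delta'$ as in Appendix A.3. Jensen's inequality with the weights $1-q_i$ and $q_{ij}$ gives

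$$\log\Big(1+\sum_{j\ne i}e^{-\Delta'_{ij}}\Big)\ge-(1-q_i)\log(1-q_i)-\sum_{j\ne i}q_{ij}(\Delta'_{ij}+\log q_{ij}).$$

The first term on the right is at least $q_i(1-\tau)$. Multiply by $p_i$, sum over $i$, and use $\frac12(p_i+p_j)q_{ij}=Ne^{-s}u_iu_j$. This yields

$$\mathcal L\ge Ne^{-s}\sum_{i\ne j}u_iu_j\big(s+1-\tau-H_{ij}-\Delta'_{ij}\big).$$

Here $\sum_{i\ne j}u_iu_jH_{ij}=-\sum_iu_i^2H_{ii}\le0$ and $\sum_{i\ne j}u_iu_j\Delta'_{ij}=s(1-\|\sum_iu_iw_i\|^2)\le s$. So the sum is at least

$$(s+1-\tau)(1-\|u\|^2)-s\ge1-\eta.\qquad∎$$

### A.5 Proof of Proposition 5

Let $T$ be a matrix with $d$ rows and independent $N(0,1/d)$ entries. Replace every feature and weight $a$ by $Ta/\|Ta\|$. This keeps a tied configuration tied.

For a fixed nonzero vector $a$ and $0<t<1$, the chi-square tail bound [16, Chapter 2] states that

$$\Pr\Big(\big|\,\|Ta\|^2-\|a\|^2\big|>t\|a\|^2\Big)\le2e^{-dt^2/8}.$$

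Apply it to $f$, $w$, $f+w$ and $f-w$, where $f$ and $w$ are unit vectors. Outside an event of probability at most $8e^{-dt^2/8}$,

$$|\langle Tf,Tw\rangle-\langle f,w\rangle|\le t,\qquad\big|\,\|Tf\|\,\|Tw\|-1\big|\le t.$$

The absolute change $Z$ in the cosine of $f$ and $w$ is then at most $2t$. Since $Z\le2$ always, we have $\Pr(Z>r)\le8e^{-dr^2/32}$ for every $r>0$. Therefore

$$\mathbb E\,e^{2sZ}\le1+16s\int_{-\infty}^\infty e^{2sr-dr^2/32}\,dr=1+16\sqrt{32\pi}\,\frac s{\sqrt d}\,e^{32s^2/d}\le K.$$

Each exponential in (2) involves two cosines. By the Cauchy–Schwarz inequality, its expectation after the projection is at most $K$ times its original value. Concavity of the logarithm and $\log(1+KX)\le K\log(1+X)$ show that the expected new loss is at most $K\mathcal L$. Some realization of $T$ achieves this bound. ∎
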